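Claude

*Autonomous unpublished manuscript*

*Mathematics*

## On the Memory Needed to Compute the Quadratic Deviation of the Wolverton–Wagner Estimate

**ABSTRACT.** We ask how accurately the integral quadratic deviation of the Wolverton–Wagner estimate of a $p$-dimensional density can be computed with $m$ bits of memory in $P$ passes over the sample. The density and the weight are known, bounded and almost everywhere continuous, the kernel is even and belongs to $L_1\cap L_2$, and the inverse bandwidths $a_n$ increase regularly to infinity with $a_n^p=o(n)$. On the scale $mP\asymp a_n^p\log(n/a_n^p)$ we find the exact limit of the least normalized mean square error in two cases: $P=1$, and $P\to\infty$ with $m/\log n\to\infty$. The two limits are different functions of $mP$. For an arbitrary number of passes, with $m/\log n\to\infty$, we find the exact threshold at which the error becomes negligible relative to the fluctuations of the deviation.

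**Key words:** recursive estimate, integral quadratic deviation, finite memory, multi-pass computation.

**1.** Consider independent observations $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^p$. For a kernel $K$ write $K_a(x)=a^pK(ax)$. The estimate of Rosenblatt [1] and Parzen [2], and its recursive version due to Wolverton and Wagner [3], are

$$f_n^{(RP)}(x)=\frac1n\sum_{i=1}^nK_{a_n}(x-X_i),\qquad f_n^{(W)}(x)=\frac1n\sum_{i=1}^nK_{a_i}(x-X_i).$$

Nadaraya and Babilua [4] give conditions for the asymptotic normality of

$$L_n=n\int\big(f_n^{(W)}-Ef_n^{(W)}\big)^2r\,dx,\qquad U_n=\frac n{a_n^p}\int\big(f_n^{(W)}-f\big)^2r\,dx .$$

For $f_n^{(RP)}$ such theorems go back to Bickel and Rosenblatt [5]. When $f$ is a hypothesized density, these functionals serve as goodness-of-fit statistics.

The first merit of recursion named in [4] is that past observations may be discarded. To evaluate the estimate at one point, it is indeed enough to update one number. But $L_n$ depends on the whole curve, and its limit theorem concerns fluctuations of relative size $a_n^{-p/2}$. We therefore ask how many bits must be remembered in order to compute $L_n$, and how much is gained if the data can be read again.

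An *$(m,P)$-procedure* has $2^m$ states, starts from a fixed one, and reads $X_1,\dots,X_n$ in this order $P$ times. On reading $X_i$ in pass $\pi$ it replaces its state $u$ by $\Phi_{\pi,i}(u,X_i)$. Its output $T$ is a real function of the final state. All these maps are arbitrary measurable maps and may depend on $n,f,r,K$ and the $a_i$. Put

$$\Delta_n=\inf a_n^{-p}E(T-L_n)^2,$$

the infimum being over all $(m_n,P_n)$-procedures. Randomization independent of the sample would not decrease $\Delta_n$.

We make the following assumptions.

1⁰. The kernel $K$ is even, $K\in L_1\cap L_2$, and $\int K=1$.

2⁰. The functions $f$ and $r\ge0$ are bounded and continuous almost everywhere, and $\int fr>0$.

3⁰. $0<a_1\le a_2\le\cdots$, $a_n\to\infty$, $a_n^p/n\to0$, and $(na_n^p)^{-1}\sum_{i\le n}a_i^p\to\gamma>0$.

By 3⁰, the sums $s_n=\sum_{i\le n}a_i^p$ satisfy $\ln(s_n/s_{n-1})\sim1/(\gamma n)$. Hence $s_{\lceil nt\rceil}/s_n\to t^{1/\gamma}$, and

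$$a_{\lceil nt\rceil}/a_n\to t^\beta\quad(0<t\le1),\qquad \beta=\frac{1-\gamma}{p\gamma}.\tag{1}$$

Notation. For $\omega=(x,\xi)\in\mathbb R^p\times\mathbb R^p$ let

$$d\nu=(2\pi)^{-p}dx\,d\xi,\qquad \widehat K(\xi)=\int K(v)\cos(\xi\cdot v)\,dv,$$

$$w_t(\omega)=f(x)r(x)\widehat K^2(\xi/t^\beta),\qquad \mu^*=\nu\{w_1>0\}.$$

Let $\mathcal Y_\mu$ be the set of measurable functions $y_t(\omega)\in[0,1]$ with $\int y_t\,d\nu\le\mu$ for almost all $t\in(0,1]$. Define

$$\rho_1(\mu)=\inf_{y\in\mathcal Y_\mu}4\iint_{0<s<t<1}\int w_sw_t(1-y_s)\,d\nu\,ds\,dt,$$

$$\rho_\infty(\mu)=\inf_{y\in\mathcal Y_\mu}4\iint_{0<s<t<1}\int w_sw_t(1-y_s)(1-y_t)\,d\nu\,ds\,dt .$$

**Theorem 1.** *Assume 1⁰–3⁰ and*

$$\frac{2m_nP_n}{a_n^p\log_2(n/a_n^p)}\to\mu\in[0,\infty].\tag{2}$$

a) *For arbitrary $P_n$, $\ \liminf\Delta_n\ge\rho_\infty(\mu)$.*

b) *If $P_n\to\infty$ and $m_n/\ln n\to\infty$, then $\Delta_n\to\rho_\infty(\mu)$.*

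c) *If $P_n=1$, then $\Delta_n\to\rho_1(\mu)$.*

d) *If $m_n/\ln n\to\infty$ and $\vartheta=\liminf(1-1/P_n)$, then $\limsup\Delta_n\le\min\{\rho_1(\mu),\rho_\infty(\vartheta\mu)\}$. For $\mu=\infty$ this bound is $0$.*

In the optimal procedures, $y_t(x,\xi)$ is the proportion of the local Fourier coefficients at position $x$ and frequency $a_n\xi$ that are being counted at time $nt$. In one pass, the contribution of a pair of observations is recovered if the earlier one was counted. With rereading, it suffices that either one was counted. For a fixed $P\ge2$ and $0<\mu<\mu^*$ we obtain only the bounds a) and d).

**Theorem 2.** *Under 1⁰–3⁰,*

$$a_n^{-p}\operatorname{Var}L_n\to\sigma^2=\rho_1(0)=\rho_\infty(0)>0.$$

*Moreover, $0<\rho_\infty(\mu)<\rho_1(\mu)$ for $0<\mu<\mu^*$, and both functions vanish for $\mu\ge\mu^*$.*

**Corollary 1.** *Assume 1⁰–3⁰, (2) and $m_n/\ln n\to\infty$. There exist $(m_n,P_n)$-procedures with $T_n-L_n=o_p(a_n^{p/2})$ if and only if $\mu\ge\mu^*$.*

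For a compactly supported or Gaussian kernel, $\widehat K$ is analytic, so $\mu^*=\infty$. For the kernel with $\widehat K(\xi)=(1-|\xi|)_+$, the uniform density on $[0,1]$ and $r=1$, the threshold is $mP\sim(2\pi)^{-1}a_n\log_2(n/a_n)$.

**Corollary 2.** *The preceding results remain true for $a_n^pU_n$ in place of $L_n$ if*

$$\Theta_n=na_n^{-p}\int\big(Ef_n^{(W)}-f\big)^2r\,dx\to0 .$$

*They also hold for $f_n^{(RP)}$, with $\beta=0$ and with 3⁰ replaced by $a_n\to\infty$, $a_n^p/n\to0$.*

Since $\mu^*$ does not depend on $\beta$, the recursive and the nonrecursive estimate have the same threshold when $n$ is known in advance.

**Example.** Let $p=2$, $r=1$, $\beta=0$, let $f$ be uniform on the unit square, and let $K$ be standard Gaussian. The decreasing rearrangement of $w_t^2$ is $e^{-8\pi u}$, and Lagrange multipliers give

$$\rho_1(\mu)=\sigma^2e^{-8\pi\mu},\qquad \rho_\infty(\mu)=\sigma^2(2e^{-\theta}-e^{-2\theta}),$$

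where $\theta\ge0$ solves $\theta-1+e^{-\theta}=8\pi\mu$. At equal $mP$, rereading doubles the explained variance as $\mu\to0$ and multiplies the error by $2/e$ as $\mu\to\infty$.

**2.** The lower bounds rest on an information inequality. Entropy $H$ and mutual information $I$ are taken with natural logarithms.

Let $\Xi,M_0,\dots,M_n$ be functions of the sample with finitely many values. We call them a *record* if each $M_i$ is a function of $(\Xi,X_1,\dots,X_i)$ and there are Borel sets $A_i(\chi,u,u')$ such that, for all $\chi,u_0,\dots,u_n$,

$$\{\Xi=\chi,\ M_0=u_0,\dots,M_n=u_n\}=\bigcap_{i=1}^n\{X_i\in A_i(\chi,u_{i-1},u_i)\}.\tag{3}$$

Fix the value of $\Xi$ and the values of $M_i$ at some chosen times. Taking the union in (3) over the other states, we obtain a product set. Consequently:

(R) *Given $\Xi$ and the states at the chosen times, the segments into which these times cut the sample are independent. The conditional law of the segment between two consecutive times depends only on $\Xi$ and the states at those two times.*

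**Lemma 1.** *Let $\zeta_i$ be centred random vectors, $\zeta_i$ being a function of $X_i$, with $|\zeta_i|^2\le\kappa$, $\kappa\ge1$, and $\operatorname{Cov}\zeta_i\le\mathrm{Id}$. For a record and integers $0\le n'<n''\le n$ put $N=n''-n'$, $\Lambda=\ln(N/\kappa)$,*

$$d=\frac1NE\Big|E\Big(\sum_{n'<i\le n''}\zeta_i\ \Big|\ \Xi,M_{n'},M_{n''}\Big)\Big|^2,\qquad H_0=H(\Xi),\qquad H_1=\max_iH(M_i\mid\Xi).$$

*If $\Lambda$ exceeds an absolute constant, then, with an absolute constant $C$,*

$$\tfrac12\Lambda d\le H_1+\frac{H_0+H_1}\Lambda+C\kappa\sqrt{\Lambda\ln\Lambda}.$$

**Proof.** For real $t$ let $[t]=\min\{n'',\max\{n',\lfloor t\rfloor\}\}$. Write

$$M_t=M_{[t]},\quad S_t=\sum_{n'<i\le[t]}\zeta_i,\quad X_{\le t}=(X_i)_{i\le[t]},\quad X_{s,t}=(X_i)_{[s]<i\le[t]},$$

$$Y(s,t)=E(S_t-S_s\mid\Xi,M_s,M_t),\qquad V(s,t)=E|Y(s,t)|^2 .$$

*Step 1: subadditivity.* Let $s\le v\le t$. By (R), given $(\Xi,M_s,M_v,M_t)$ the increments $S_v-S_s$ and $S_t-S_v$ are independent, with means $Y(s,v)$ and $Y(v,t)$. Hence

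$$E\langle Y(s,v),Y(v,t)\rangle=E\langle S_v-S_s,S_t-S_v\rangle=0 .$$

Also, $Y(s,t)$ is a conditional expectation of $Y(s,v)+Y(v,t)$. Therefore

$$D:=V(s,v)+V(v,t)-V(s,t)=E|Y(s,v)+Y(v,t)-Y(s,t)|^2\ge0,\tag{4}$$

$$E\langle Y(s,t),S_v-S_s\rangle=E\langle Y(s,t),Y(s,v)\rangle\ge V(s,v)-\sqrt{V(s,v)D}.\tag{5}$$

*Step 2: information about one segment.* Suppose $\tau=t-s\ge\kappa$, and put $\theta=Y(s,t)/\tau$. This vector is a function of $(\Xi,X_{\le s},M_t)$. Let primes refer to an independent copy of the sample. The Donsker–Varadhan variational inequality gives

$$I(\Xi,M_t;X_{s,v}\mid X_{\le s})\ge E\langle\theta,S_v-S_s\rangle-\sum_{[s]<i\le[v]}E\ln E'e^{\langle\theta,\zeta_i'\rangle}.$$

The function $\Psi(u)=(e^u-1-u-u^2/2)_+$ is convex, and

$$\ln E'e^{\langle\theta,\zeta_i'\rangle}\le\tfrac12|\theta|^2+E'\Psi(\langle\theta,\zeta_i'\rangle).$$

Put $\varepsilon=\sqrt{\kappa/\tau}\le1$. The power series shows that $\Psi(u)\le\varepsilon^3e^{u/\varepsilon}$. For a fixed vector $z$ with $|z|^2\le\kappa$, Jensen's inequality then yields

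$$E\Psi(\langle\theta,z\rangle)\le E\Psi\Big(\frac{\langle S_t-S_s,z\rangle}\tau\Big)\le\varepsilon^3E\exp\frac{\langle S_t-S_s,z\rangle}{\sqrt{\kappa\tau}}\le e^2\varepsilon^3 .$$

Indeed, the last exponent is a sum of at most $2\tau$ independent centred terms, each bounded by $1$ and of variance at most $1/\tau$. Together with (5), this gives

$$I(\Xi,M_t;X_{s,v}\mid X_{\le s})\ge\frac{V(s,v)-\sqrt{V(s,v)D}}\tau-([v]-[s])\Big(\frac{V(s,t)}{2\tau^2}+8\Big(\frac\kappa\tau\Big)^{3/2}\Big).\tag{6}$$

*Step 3: summation over scales.* Let $l=\lceil\Lambda\rceil$ and let $\delta\in(0,1)$ solve $\delta=(1-\delta)^l$. Then $1\le l\delta\le\ln l$. Put $\tau_j=\kappa l^2(1-\delta)^{-j}$ for $j\in\mathbb Z$, so that

$$\tau_j-\tau_{j-1}=\delta\tau_j=\tau_{j-l}.$$

Let $J$ be the largest index with $\tau_J\le N/l$. Then $\Lambda-C\ln\Lambda\le J\delta\le\Lambda$. Define

$$u_j=\frac1{N\tau_j}\int_{\mathbb R}V(t-\tau_j,t)\,dt .$$

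Since $V(s,t)\le\kappa([t]-[s])$, we have $u_j\le\kappa$. By (4), the sum of $V$ over the intervals of any grid of step $\tau_j$ is at least $Nd$. Averaging over shifts of the grid gives $u_j\ge d$. Also by (4),

$$D_j:=\delta u_{j-l}+(1-\delta)u_{j-1}-u_j\ge0,$$

and telescoping gives $\sum_{j=1}^JD_j\le\kappa(1+\ln l)$.

Apply (6) with $s=t-\tau_j$ and $v=t-\tau_{j-1}$. Sum over $1\le j\le J$, integrate over $t\in\mathbb R$, and divide by $N$. On the left, split the information into

$$I(M_t;X_{s,v}\mid\Xi,X_{\le s})+I(\Xi;X_{s,v}\mid X_{\le s}).$$

By the chain rule the first terms sum to at most $H_1$, and they vanish unless $n'<t<n''+\tau_J$. The second terms sum to at most $\sum_{t-\tau_J<i\le t}I(\Xi;X_i\mid X_1,\dots,X_{i-1})$, whose integral is at most $\tau_JH_0$. On the right, use the Cauchy–Schwarz inequality. We obtain

$$
\begin{aligned}
H_1+\frac{H_0+H_1}l&\ge\sum_{j=1}^J\Big(\delta u_{j-l}-\sqrt{\delta\kappa D_j}-\frac\delta2u_j-\frac{9\delta\kappa}l\Big)\\
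&\ge\frac{J\delta d}2-\kappa\ln l-\kappa\sqrt{\Lambda(1+\ln l)}-9\kappa .
\end{aligned}
$$

Since $d\le\kappa$, the lemma follows. ∎

**3.** We next reduce $L_n$ to a finite bilinear form. From now on

$$k=a_n^p,\qquad\lambda=\lceil\ln(n/k)\rceil .$$

For $q(s,t,\omega)\in L_2(ds\,dt\,d\nu)$ put

$$F_1(q,y)=4\int q^2(1-y_s),\qquad F_\infty(q,y)=4\int q^2(1-y_s)(1-y_t),$$

and let $\rho_1(q,\mu)$, $\rho_\infty(q,\mu)$ be their infima over $\mathcal Y_\mu$. The functions of Section 1 correspond to

$$q_0=g_0(s,\omega)g_0(t,\omega)1\{s<t\},\qquad g_0(t,\omega)=\sqrt{f(x)r(x)}\,\widehat K(\xi/t^\beta).$$

For either index, the triangle inequality gives

$$\big|\sqrt{\rho(q,\mu)}-\sqrt{\rho(q_0,\mu)}\big|\le2\|q-q_0\|.\tag{7}$$

Each $\rho(q,\cdot)$ is nonincreasing and continuous on $[0,\infty]$. For continuity on $(0,\infty)$, multiply $y$ by a constant close to $1$. At $0$, use $\int q^2(y_s+y_t)\le2A\mu+2\int(q^2-A)_+$ with $A$ large. At $\infty$, take for $y$ the indicator of a large set of finite measure.

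Call $g(t,\omega)$ *simple* if it is constant on each of finitely many sets $(\frac{b-1}{B_0},\frac b{B_0}]\times\Omega_j$ and vanishes elsewhere. Here the sets $\Omega_j=\mathcal D_j\times\mathcal E_j$ are disjoint, $\mathcal D_j$ is a dyadic cube on which $\inf f>0$, and $\mathcal E_j$ is the union of an open dyadic cube and its reflection in the origin.

The function $g_0$ is even in $\xi$ and belongs to $L_4(dt\,d\nu)$. Almost every point with $f(x)>0$ has a neighbourhood on which $\inf f>0$. So $g_0$ is an $L_4$-limit of simple functions. For a simple $g$ and a multiple $B$ of $B_0$ put

$$q(s,t,\omega)=g(s,\omega)g(t,\omega)1\{\lceil Bs\rceil<\lceil Bt\rceil\}.$$

By Hölder's inequality, $\|q-q_0\|\to0$ when first $B\to\infty$ and then $g\to g_0$.

In Lemmas 2–4, $g$ and $B$ are fixed and $n\to\infty$. Constants $C$ may depend on $g,f,r,K,p$, but not on $B$ or $n$.

**Lemma 2.** *For large $n$ there are a number $h>0$ and a vector function $\varphi=(\varphi_z)_{z\in\mathcal Z}$, indexed by a disjoint union $\mathcal Z=\bigcup_j\mathcal Z_j$, with the following properties.*

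(i) *$|\mathcal Z_j|/k\to\nu(\Omega_j)$ and $|\varphi(x)|^2\le Ck$.*

(ii) *The matrix $\Sigma=\operatorname{Cov}\varphi(X_1)$ satisfies $\Sigma\le(1+o(1))\mathrm{Id}$ and $\|\Sigma-\mathrm{Id}\|_{HS}^2=o(k)$.*

(iii) *$1\le kh^p\le\lambda$. The functions $\psi_z=\lambda h^{p/2}\varphi_z$ are integer-valued, $|\psi_z|\le C\lambda$, and $\Pr(\psi_z(X_1)\ne0)\le Ch^p$.*

(iv) *Let $n_b=\lfloor nb/B\rfloor$. For $z\in\mathcal Z_j$ let $g_{bz}$ be the value of $g$ on $(\frac{b-1}B,\frac bB]\times\Omega_j$, and let $G_b=\operatorname{diag}(g_{bz})$. Put*

$$Z_b=\frac1{\sqrt n}\sum_{n_{b-1}<i\le n_b}\big(\varphi(X_i)-E\varphi(X_i)\big),\qquad Q=\frac2{\sqrt k}\sum_{b<c}\langle G_bZ_b,G_cZ_c\rangle .$$

*Then*

$$\limsup E\big(k^{-1/2}(L_n-EL_n)-Q\big)^2\le4\|q-q_0\|^2 .$$

**Proof.** Choose $h$ to be a power of $1/2$ with $h\to0$, $\ell=a_nh\to\infty$ and $\ell^p\le\lambda$. For a dyadic cube $\mathcal C$ of side $h$ and $u\in\mathbb Z^p$, let $z=(\mathcal C,u)$ and

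$$e_z(x)=h^{-p/2}1_{\mathcal C}(x)\big(\cos(2\pi u\cdot x/h)+\sin(2\pi u\cdot x/h)\big).$$

These functions are orthonormal. Let $\mathcal Z_j$ consist of the $z$ with $\mathcal C\subset\mathcal D_j$ and $2\pi u/\ell\in\mathcal E_j$. The functions $\varphi_z^0=e_z/\sqrt f$, $z\in\mathcal Z$, are orthonormal in $L_2(f)$. Define $\varphi_z$ by rounding $\varphi_z^0$ to the nearest multiple of $h^{-p/2}/\lambda$.

Each cube carries at most $C\ell^p$ of these functions, and (i), (iii) follow by counting lattice points. Each rounding error has norm at most $C/\lambda$ in $L_2(f)$. Hence

$$\Big\|\sum_zc_z(\varphi_z-\varphi_z^0)\Big\|^2_{L_2(f)}\le\frac C\lambda\sum_zc_z^2 .\tag{8}$$

Thus the Gram matrix of $\varphi$ differs from $\mathrm{Id}$ by $o(1)$ in operator norm. Centring subtracts a nonnegative matrix of rank one and bounded norm, which proves (ii). By (8), rounding changes $Q$ by $o(1)$ in mean square, so it suffices to prove (iv) for $\varphi^0$.

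Put

$$W_{ii'}(x,x')=\int K_{a_i}(u-x)K_{a_{i'}}(u-x')r(u)\,du .$$

Then $L_n=n^{-1}\sum_{i,i'}\overline W_{ii'}(X_i,X_{i'})$, where the bar denotes centring in both arguments. Since $|W_{ii}|\le Ck$, the diagonal terms contribute a variance $O(k^2/n)=o(k)$.

For any family of kernels $W=(W_{ii'})_{i<i'}$ define

$$\widetilde W(s,t,x,v)=k^{-1}\sqrt{f(x)f(x+v/a_n)}\ W_{\lceil ns\rceil\lceil nt\rceil}(x,x+v/a_n),$$

with the value $0$ if $\lceil ns\rceil\ge\lceil nt\rceil$. The centred terms are orthogonal, and centring is a contraction. Therefore

$$E\Big(\frac2{n\sqrt k}\sum_{i<i'}\overline W_{ii'}(X_i,X_{i'})\Big)^2\le4\|\widetilde W\|^2_{L_2(ds\,dt\,dx\,dv)}.\tag{9}$$

The form $Q$ is a sum of this type. Its kernel $W'_{ii'}$ equals $\sum_zg_{bz}g_{cz}\varphi_z^0(x)\varphi_z^0(x')$ when $i,i'$ lie in blocks $b<c$, and it is zero within a block.

Let $\check q$ be the inverse Fourier transform of $q$ in $\xi$. By (9) applied to $W-W'$, and by Plancherel's theorem, it remains to prove that $\widetilde W\to\check q_0$ and $\widetilde W'\to\check q$ in $L_2$.

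With $\alpha=a_i/a_n$ and $\alpha'=a_{i'}/a_n$ we have

$$k^{-1}W_{ii'}(x,x+v/a_n)=\int K_\alpha(u)\,r(x+u/a_n)\,K_{\alpha'}(u-v)\,du .$$

Fix $s<t$ and a continuity point $x$ of $f$ and $r$. By (1), $K_\alpha\, r(x+\cdot/a_n)\to r(x)K_{s^\beta}$ in $L_1$, and $K_{\alpha'}\to K_{t^\beta}$ in $L_2$. So $\widetilde W\to f(x)r(x)K_{s^\beta}*K_{t^\beta}=\check q_0$ in $L_2(dv)$. Since $\alpha'\le1$, we have $\int\widetilde W^2dv\le Cf(x)$, and dominated convergence applies.

In $\widetilde W'$, the class $\mathcal Z_j$ contributes, apart from its coefficient, the function

$$1_{\mathcal D_j}(x)\,1\{x\text{ and }x+v/a_n\text{ lie in one cube}\}\ \ell^{-p}\sum_{2\pi u/\ell\in\mathcal E_j}\cos(2\pi u\cdot v/\ell).$$

Here the symmetry of $\mathcal E_j$ has been used. The last factor is a Riemann sum, so on bounded sets of $v$ this function converges in $L_2(dx\,dv)$ to the inverse transform of $1_{\Omega_j}$. Its squared norm is $|\mathcal Z_j|/k$, which tends to the squared norm $\nu(\Omega_j)$ of the limit. So the convergence holds on the whole space. ∎

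We note two consequences of (i) and (ii). Writing $q_{bcz}=g_{bz}g_{cz}$, we have

$$EQ^2=\frac4{kB^2}\sum_{b<c}\sum_zq_{bcz}^2+o(1)\to4\|q\|^2,\tag{10}$$

and for every fixed vector $x$,

$$E\langle x,Z_b\rangle^4\le C(1+k/n)|x|^4 .\tag{11}$$

**4.** Let $\Delta_n^Q$ be the infimum of $E(T-Q)^2$ over all $(m_n,P_n)$-procedures. We first bound it from below.

**Lemma 3.** *Let (2) hold with $\mu<\infty$.*

a) *If $P_n=1$, then $\liminf\Delta_n^Q\ge\rho_1(q,\mu)$.*

b) *For arbitrary $P_n$, $\ \liminf\Delta_n^Q\ge\rho_\infty(q,\mu+CB^{-1/2})-CB^{-1/2}$.*

**Proof.** Given a procedure, let $M_i$ be the vector of its $P_n$ states at time $i$, one from each pass, and let $\Xi=(M_{n_0},\dots,M_{n_B})$. The output is a function of $\Xi$.

These variables form a record. Indeed, $M_i$ is determined by $M_0$ and $X_1,\dots,X_i$. For (3), let $A_i(\chi,u,u')$ be the set of observations that take $u$ to $u'$ at time $i$ in all passes. Declare it empty if $u$ or $u'$ contradicts $\chi$, or if, according to $\chi$, some pass does not start where it should. Then (3) follows by induction over the passes. By (2),

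$$H(\Xi)=O(k\lambda),\qquad \max_iH(M_i\mid\Xi)\le(\mu+o(1))k\lambda/2 .\tag{12}$$

Divide each $\Omega_j$ into $|\mathcal Z_j|$ parts of equal measure, one for each $z\in\mathcal Z_j$. By (i), each part has measure $(1+o(1))/k$. In this way an array $y_{bz}\in[0,1]$ with $\sum_zy_{bz}\le(\mu'+o(1))k$ for all $b$ is identified with a function $y\in\mathcal Y_{\mu'+o(1)}$.

a) Put $Y_b=E(Z_b\mid\Xi)$. Apply Lemma 1 to block $b$, with $\kappa=Ck$ and with the vectors $\varphi(X_i)-E\varphi(X_i)$ divided by $1+o(1)$. Here $\Lambda\sim\lambda$, so (12) gives

$$B\,E|Y_b|^2\le(\mu+o(1))k .$$

Set $y_{bz}=\min\{1,B\,EY_{bz}^2\}$. By (ii), $B\,EY_{bz}^2\le(1+o(1))y_{bz}$. By (R),

$$E(Q\mid\Xi)=\frac2{\sqrt k}\sum_c\Big\langle\sum_{b<c}G_cG_bY_b,\ Y_c\Big\rangle .$$

With one pass, $Y_c=E(Z_c\mid X_1,\dots,X_{n_{c-1}},M_{n_c})$. So the $Y_c$ are martingale differences, and their conditional covariances are at most $\operatorname{Cov}Z_c\le(1+o(1))B^{-1}\mathrm{Id}$. It follows that

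$$E\big(E(Q\mid\Xi)\big)^2\le\frac{4+o(1)}{kB^2}\sum_{b<c}\sum_zq_{bcz}^2y_{bz}.$$

Subtracting this from (10), we get $E(T-Q)^2\ge F_1(q,y)-o(1)$. This proves a).

b) With several passes the martingale structure is lost, and we work with conditional covariance matrices instead. To control their off-diagonal entries, we first disclose a few coordinates of each $Z_b$.

*Step 1: disclosure.* Let $\Gamma$ be the covariance matrix of $Z_b$ given $\Xi$ and the coordinates disclosed so far. If some $z$ satisfies

$$\sum_{z'}\Gamma_{zz'}^2>B^{-1/2}\Gamma_{zz},$$

disclose $Z_{bz}$ for the first such $z$, and repeat. A disclosed coordinate has a zero row in $\Gamma$, so the process stops. Let $\mathcal A_b$ be the set of disclosed indices. By (R), disclosures in one block do not affect the conditional laws of the others.

By linear regression on $Z_{bz}$, each step lowers the conditional expectation of $\operatorname{tr}\Gamma$ by at least $\sum_{z'}\Gamma_{zz'}^2/\Gamma_{zz}>B^{-1/2}$. Since $E|Z_b|^2\le Ck/B$, we obtain

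$$E|\mathcal A_b|\le CkB^{-1/2}.\tag{13}$$

Let $\Xi'$ consist of $\Xi$ and all disclosed indices and values, and put $\Gamma_b=\operatorname{Cov}(Z_b\mid\Xi')$. The stopping rule gives $\|\Gamma_b\|_{HS}^2\le B^{-1/2}\operatorname{tr}\Gamma_b$. Hence

$$\sum_bE\|\Gamma_b\|_{HS}^2\le CkB^{-1/2}.\tag{14}$$

*Step 2: the cost of disclosure.* For $n_{b-1}<i\le n_b$ put $N_z(i)=\sum_{n_{b-1}<i'\le i}\psi_z(X_{i'})$. Let $M_i'$ consist of $M_i$ and the integers $N_z(i)$, $z\in\mathcal A_b$, and let $M_0'=M_0$.

Each disclosed index is determined by $\Xi$ and the earlier disclosures. So prescribing a possible value of $\Xi'$ amounts to prescribing $\Xi$ and the totals $N_z(n_b)$ for a given list of pairs $(b,z)$. These are conditions on the states $M'_{n_b}$, and therefore $\Xi',M_0',\dots,M_n'$ is again a record.

To bound its entropies, compare with the law on $\mathbb Z$ whose mass at $j$ is proportional to $\exp(-e^{-2\lambda}|j|)$. The negative logarithm of this mass is at most $2\lambda+2+e^{-2\lambda}|j|$. By (iii), $E|N_z(i)|\le C\lambda nh^p\le e^{2\lambda}$ for large $n$. Gibbs' inequality, (12) and (13) now give

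$$H(M_i'\mid\Xi')\le H(M_i\mid\Xi)+(2\lambda+2)E|\mathcal A_b|+|\mathcal Z|\le\big(\mu+CB^{-1/2}+o(1)\big)\frac{k\lambda}2,$$

$$H(\Xi')\le H(\Xi)+\sum_{b,z}H(N_z(n_b))=O(k\lambda).$$

Lemma 1, applied as in a), yields

$$B\,E|E(Z_b\mid\Xi')|^2\le\big(\mu+CB^{-1/2}+o(1)\big)k .$$

Set $y_{bz}=(1-B\,E(\Gamma_b)_{zz})_+$. By (ii), $\sum_z|1-B\operatorname{Var}Z_{bz}|=o(k)$. Consequently

$$\sum_zy_{bz}\le\big(\mu+CB^{-1/2}+o(1)\big)k .\tag{15}$$

*Step 3: the remaining variance.* Given $\Xi'$, the vectors $Z_b$ are independent. Expand $Q$ in the differences $Z_b-E(Z_b\mid\Xi')$. The linear part and the separate bilinear terms are conditionally orthogonal. Keeping only the bilinear terms, we get

$$
\begin{aligned}
E(T-Q)^2&\ge\frac4k\sum_{b<c}E\operatorname{tr}\big(G_b\Gamma_bG_b\,G_c\Gamma_cG_c\big)\\
&=\frac2kE\Big\|\sum_bG_b\Gamma_bG_b\Big\|_{HS}^2-\frac2k\sum_bE\|G_b\Gamma_bG_b\|_{HS}^2 .
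\end{aligned}
$$

By (14), the subtracted term is at most $CB^{-1/2}$. In the first term keep only the diagonal entries and apply Jensen's inequality. It is then at least

$$\frac2{kB^2}\sum_z\Big(\sum_bg_{bz}^2(1-y_{bz})\Big)^2\ge F_\infty(q,y)-o(1).$$

Together with (15), this proves b). ∎

**5.** We now construct the procedures.

**Lemma 4.** *Let (2) hold with $0<\mu<\infty$, and let $m_n/\ln n\to\infty$. Then*

$$\limsup\Delta_n^Q\le\min\{\rho_1(q,\mu),\ \rho_\infty(q,\vartheta\mu)+C/B\}.$$

**Proof.** *One coefficient.* While reading block $b$, keep the sum of the integers $\psi_z(X_i)$ modulo $\lceil\lambda^2\sqrt{nh^p}\rceil$. By (iii), this counter takes $(\frac12+o(1))\log_2(n/k)$ bits.

At the end of the block, the counter determines $Z_{bz}$ modulo a number between $\lambda$ and $2\lambda$. Take the representative of least absolute value and round it to a multiple of $1/\lambda$. The result $\widehat Z_{bz}$ takes only $O(\ln\lambda)$ bits, and the counter is free for reuse. By (11),

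$$E(\widehat Z_{bz}-Z_{bz})^2\le2\lambda^{-2}+8E\big(Z_{bz}^2;\ |Z_{bz}|\ge\lambda/2\big)\le C\lambda^{-2}.\tag{16}$$

*Choice of coefficients.* For the first bound take $P'=P_n$ and $\mu'<\mu$. For the second take $P'=P_n-1$ and $\mu'<\vartheta\mu$; if $\vartheta=0$, the output $0$ already gives that bound.

Let $y\in\mathcal Y_{\mu'}$, and let $\bar y_{bj}$ be its average over $(\frac{b-1}B,\frac bB]\times\Omega_j$. Then $F_1(q,\bar y)=F_1(q,y)$. The functional $F_\infty(q,y)$ differs by at most $C/B$ from $2\int(\int_0^1g^2(1-y)\,dt)^2d\nu$, which averaging does not increase. Hence $F_\infty(q,\bar y)\le F_\infty(q,y)+C/B$.

Our assumptions imply $k/P'\to\infty$. Distribute each $\mathcal Z_j$ as evenly as possible among $P'$ groups. For each $b$, select uniformly at random a proportion $\bar y_{bj}$, rounded down, of the part of $\mathcal Z_j$ in each group. Do this independently for different $b$, and let $\mathcal S_b$ be the set selected.

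Then $\Pr(z\in\mathcal S_b)=\bar y_{bj}+o(1)$ for $z\in\mathcal Z_j$, and each group contains at most $(\mu'+o(1))k/P'$ elements of $\mathcal S_b$. At the end we fix a realization of these sets for which the error is no greater than its average.

*The first procedure.* In pass $\pi$, compute and store $\widehat Z_{bz}$ for the $z\in\mathcal S_b$ of group $\pi$, $b=1,\dots,B$. Over all passes, accumulate

$$T^{(1)}=\frac2{\sqrt k}\sum_{b<c}\ \sum_{z\in\mathcal S_b}q_{bcz}\widehat Z_{bz}Z_{cz}.$$

This needs only one running sum, because $Z_{cz}$ is additive over the observations of block $c$, and its coefficient is known before that block begins.

*The second procedure.* Do the same, but keep the stored numbers of each group for one more pass. During that pass, add to the running sum the terms of that group in

$$T^{(2)}-T^{(1)}=\frac2{\sqrt k}\sum_{b<c}\ \sum_{z\in\mathcal S_c\setminus\mathcal S_b}q_{bcz}Z_{bz}\widehat Z_{cz}.$$

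*Memory.* The running sum receives at most $nP_n\le n^2$ increments, each bounded by a fixed power of $n$. Round each to a multiple of $n^{-3}$. The sum then takes $O(\ln n)$ bits, and its rounding error is at most $1/n$. The total number of bits is at most

$$\frac{(\mu'+o(1))k}{2P'}\log_2\frac nk+O\Big(\frac k{P'}\ln\lambda\Big)+O(\ln n),$$

which does not exceed $m_n$ for large $n$.

*Error.* By (16), (ii) and the independence of the blocks, replacing every $\widehat Z$ by $Z$ changes $T^{(1)}$ and $T^{(2)}$ by $o(1)$ in mean square. After this replacement, $Q-T^{(1)}$ consists of the terms of $Q$ with $z\notin\mathcal S_b$, and $Q-T^{(2)}$ consists of those with $z\notin\mathcal S_b\cup\mathcal S_c$.

By (ii), each mean square is at most $(4+o(1))k^{-1}B^{-2}\sum q_{bcz}^2$, the sum being over the corresponding terms. Averaged over the sets $\mathcal S_b$, these bounds tend to $F_1(q,\bar y)$ and $F_\infty(q,\bar y)$. It remains to minimize over $y$ and let $\mu'$ increase to its limit. ∎

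**Proof of Theorem 1.** By Lemma 2(iv),

$$\limsup\Big|\sqrt{\Delta_n}-\sqrt{\Delta_n^Q}\Big|\le2\|q-q_0\| .$$

Apply Lemmas 3 and 4, and let first $B\to\infty$ and then $g\to g_0$. By (7) and continuity in $\mu$, we obtain a) and the lower bound in c) for $\mu<\infty$, and d) for $0<\mu<\infty$. In the same way, (10) gives $k^{-1}\operatorname{Var}L_n\to4\|q_0\|^2=\sigma^2$.

For $\mu=0$, the constant output $EL_n$ gives all the upper bounds. For $\mu=\infty$ the lower bounds are trivial. To get d) in this case, fix $0<\mu'<\infty$ and put $\bar m=\frac12\mu'k\log_2(n/k)$. Use only $\bar P=\lceil\bar m/m_n\rceil$ passes and $\lfloor\bar m/\bar P\rfloor$ bits. Since $\ln n=o(k\lambda)$, the finite case applies and gives $\limsup\Delta_n\le\rho_1(\mu')$. Now let $\mu'\to\infty$.

Statement b) follows from a) and d). If $P_n=1$ and $\mu>0$, then $m_n/\ln n\to\infty$ automatically, so d) completes c). ∎

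**6. Proof of Theorem 2.** The limit of the variance has just been found. It is positive because $\int fr>0$ and $\widehat K(0)=1$. If $\mu\ge\mu^*$, then $y_t=1\{w_t>0\}$ is admissible, since $\nu\{w_t>0\}=t^{\beta p}\mu^*$. Both functionals vanish at this $y$.

Let $\mu<\mu^*$. The function $w_t(\omega)$ is bounded and continuous in $t$. So there are $c\in(0,1)$ and a set $A$ with $\mu<\nu(A)<\infty$ such that $w_t\ge c$ on $A$ for $1-c\le t\le1$. For $y\in\mathcal Y_\mu$ put $R=\int_0^1w_t(1-y_t)\,dt$. Then

$$F_\infty(q_0,y)=2\int R^2d\nu,\qquad\int_AR\,d\nu\ge c^2(\nu(A)-\mu).\tag{17}$$

Hence $\rho_\infty(\mu)>0$.

Suppose also that $\mu>0$. By weak-* compactness of $\mathcal Y_\mu$, some $y$ minimizes $F_1(q_0,\cdot)$. If $F_\infty(q_0,y)<F_1(q_0,y)$, we are done. Otherwise

$$w_ty_t\int_0^tw_s(1-y_s)\,ds=0\quad\text{almost everywhere},$$

so that $R\le C(1-t)$ wherever $w_ty_t>0$.

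For $1-\varepsilon<t\le1$ replace $y_t$ by $\mu1_A/\nu(A)$. This changes $R$ into $R+R'$, where $\int R'^2d\nu\le C\varepsilon^2$. By (17), $\int RR'\,d\nu\le C\varepsilon^2-c'\varepsilon$ with $c'>0$. For small $\varepsilon$ the functional $F_\infty$ strictly decreases, and so $\rho_\infty(\mu)<\rho_1(\mu)$. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorems 1 d) and 2.

For necessity, (11) shows that $EQ^4$ is bounded for fixed $g$ and $B$. By Lemma 2(iv), the variables $k^{-1}(L_n-EL_n)^2$ are therefore uniformly integrable. Suppose that $T_n-L_n=o_p(\sqrt k)$. Truncate $T_n$ at $EL_n\pm A\sqrt k$, and let first $n\to\infty$ and then $A\to\infty$. This gives $\Delta_n\to0$, and Theorems 1 a) and 2 imply $\mu\ge\mu^*$. ∎

**Proof of Corollary 2.** We have

$$kU_n-L_n-k\Theta_n=2n\int\big(f_n^{(W)}-Ef_n^{(W)}\big)\big(Ef_n^{(W)}-f\big)r\,dx .$$

The right side is a sum of independent centred terms. By Young's inequality its variance is at most $4\|f\|_\infty\|r\|_\infty\|K\|_1^2\,k\Theta_n=o(k)$. This proves the first assertion.

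For the second, the proofs used 3⁰ only through (1) and the relations $a_i\le a_n$, $k\to\infty$, $k=o(n)$. These hold with $\beta=0$ when every $a_i$ is replaced by $a_n$. ∎

**Remark 1.** The arguments also apply to Pearson's statistic with $k$ equiprobable cells, where $k\to\infty$ and $k=o(n)$. Take for $\varphi_z$ the indicator of cell $z$ multiplied by $\sqrt k$, and take $w_t=1$ on a set of measure $1$. Under the conditions on $m_n,P_n$ in Theorem 1 c) and b), the least unexplained proportion of the variance tends to $(1-\mu)_+$ and $(1-\mu)_+^2$, respectively.

**Remark 2.** The following earlier works on memory give bounds up to constant or logarithmic factors.

- Quan and Lin [6] treat one-pass nonparametric regression, and [7, 8] treat tests of uniformity.
- Braverman and Zamir [9] determine the order of the memory needed for the second frequency moment of worst-case streams. Zhang [10] transfers their lower bound to Gaussian kernel statistics.
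- Braverman, Garg and Woodruff [11] show that approximating a sum of $n$ random signs in one pass takes a number of bits of order $\log n$. For $t$ such sums and $P$ passes, the bound $mP\ge ct\log n$ is proved in [12], when $P<\log n$ and $t$ is at most a small power of $n$.

The closest statement to Lemma 1 is a one-pass bound of Wu, Wang and Deng [13, Lemma B.3] on the trace of the Fisher information about a mean, with leading term $4nm/\log_2n$. For bounded vectors, Lemma 1 gives the leading term $2nmP/\log_2(n/\kappa)$ for any number of passes. The counters of Lemma 4 show that the coefficient $2$ cannot be lowered.

Three ideas used above are borrowed. Summing, over all times, the information that the current state holds about earlier data comes from [11, 12]. Property (R) is the rectangle property of communication protocols. The disclosure of coordinates in Lemma 3 is a form of the correlation-reduction argument of Montanari [14] and of Raghavendra and Tan [15].
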